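# Incentive-Compatible Elicitation of Concave Utility Functions: An Optimal Split Scheme and the Limits of Standard Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive schemes such as maximum utility split learn a utility function quickly from sincere answers. A decision maker who is paid according to her answers, however, may gain by steering the questions. We determine the cost of making sincerity exactly optimal for an expected utility maximizer whose utility function on $[0,1]$ is normalized, nondecreasing, concave and $L$-Lipschitz, with $L\ge2$ fixed. We study the number of pairwise comparisons needed for uniform accuracy $\varepsilon$, and the *stake*, which is the expected utility she forfeits by spoiling that accuracy. We construct a deterministic scheme with $O(\varepsilon^{-1/2})$ comparisons and stake of order $\varepsilon^2$. Both orders are optimal. Standard gambles, the queries used by maximum utility split, cannot achieve this: their best stake has order $\varepsilon^3$, even with adaptivity, randomization and any number of queries. If a standard-gamble scheme is deterministic and every optimal strategy must yield accuracy $\varepsilon$, the least number of queries has order $\varepsilon^{-2/3}$. It has order $\varepsilon^{-1}$ if only chosen options and the two extreme outcomes may be paid. For any fixed number $d\ge3$ of attributes, the best stake has order $\varepsilon^{d+2}$ with standard gambles and $\varepsilon^{(d+2)/2}$ with general comparisons. For $d=2$ the same holds up to a logarithmic factor.

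**Keywords:** Preference elicitation, Incentive compatibility, Design of lotteries, Maximum utility split scheme, Query complexity

## 1 Introduction

In expected utility theory, the risk attitude of a decision maker (DM) is described by a utility function, which must be inferred from her choices. Preference robust optimization does this without a parametric model. Each observed choice between two lotteries becomes a linear constraint, and the constraints define an ambiguity set of plausible utility functions [1].

Chen, Liu and Xu [6] propose the maximum utility split (MUS) scheme for shrinking this set. Its queries are *standard gambles*, which compare a sure outcome with a lottery on the worst and best outcomes. MUS puts the sure outcome where the ambiguity set is widest and bisects the range there. They prove an error bound of order $L\log m/m$ after $m$ queries. Related work gives convergence guarantees for a coordinate-wise polyhedral method [23] and for estimation under random response errors [5]. In these models the DM does not consider how an answer affects later queries.

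That premise is in doubt once choices have consequences. For a fixed list of queries, such as a multiple price list [15], paying one randomly selected choice makes sincere answers optimal [2]. The Becker–DeGroot–Marschak mechanism [3] works in the same way. In an adaptive design, a false answer can buy better queries later [13]. Example 1 shows that this happens within two rounds of MUS. Harrison's flat maximum critique [14] raises a second concern: sincerity may be optimal while a substantial misreport costs almost nothing.

Several partial remedies are known.

- The Prince system [16] selects the paid query in advance from all potential queries. This removes the motive to steer, but spreads the incentive over all those queries.
- Echenique and Prasad [9], the closest earlier work, study incentive-compatible active learning. They treat certainty equivalents in a one-parameter family and give an exhaustive search for a class of strictly convex preferences. They also give a fast, approximately incentive-compatible algorithm for beliefs on finitely many states.
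- For a single unknown number, Fiat et al. [10] show that the strongest achievable loss from misreporting is quadratic. Li et al. [18] show that scoring several quantities separately can be far from optimal.

These results do not say how many queries are needed, or how strong the incentive can be, when the unknown is an entire utility function. We answer both questions for the concave class of [6]. The paper makes three contributions.

- **An optimal scheme.** The *dyadic utility split* (DUS) scheme is deterministic, and sincere answers are exactly optimal in it. It reaches accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ comparisons between lotteries with at most three outcomes. Answers that spoil this accuracy cost the DM $\Omega(\varepsilon^2)$. Neither order can be improved (Theorem 1). Thus a whole concave function can be incentivized, up to a constant, as strongly as one number.

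- **Limits of standard gambles.** Every incentive-compatible standard-gamble scheme, even an adaptive and randomized one, satisfies a four-point inequality that also holds for price lists (Theorem 3). This caps its stake at order $\varepsilon^3$. For deterministic schemes we find the exact orders of the query complexity (Theorem 2). One of them, $\varepsilon^{-2/3}$, comes from convex chains in dense planar point sets.

- **Several attributes.** For $d\ge3$ attributes, the best stake has the order of the square root of the best stake available from standard gambles. For $d=2$ this holds up to a logarithm (Theorem 4).

The table gives the exact orders for one attribute. In every row sincerity must be optimal, and the error bound must hold for every optimal strategy. The terms are defined in Section 2.

| Scheme | Error after $m$ queries | Stake at accuracy $\varepsilon$ |
|---|---|---|
| Standard gambles, deterministic and non-adaptive | $m^{-1/2}$ | $\varepsilon^3$ |
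| Standard gambles, deterministic and choice-paid | $m^{-1}$ | $\varepsilon^3$ |
| Standard gambles, deterministic | $m^{-3/2}$ | $\varepsilon^3$ |
| Standard gambles, randomized | $m^{-2}$ | $\varepsilon^3$ |
| Arbitrary comparisons (attained by DUS) | $m^{-2}$ | $\varepsilon^2$ |

Section 2 sets up the model and states the results for one attribute. Section 3 bounds the stake, and Section 4 develops DUS. Section 5 treats deterministic standard-gamble schemes, Section 6 treats several attributes, and Section 7 concludes.

## 2 Adaptive questionnaires with incentives

### 2.1 Specification of the utility function

Let $X=[0,1]^d$, and write $0$ and $1$ for its lowest and highest corners. Fix $L\ge2$ and set
$$
\mathcal U:=\{u:X\to\mathbb R \mid u \text{ is nondecreasing, concave and } L\text{-Lipschitz},\ u(0)=0,\ u(1)=1\}.
$$
For $d=1$ this is the initial ambiguity set of [6]. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. A lottery is a finitely supported probability distribution on $X$, and $\delta_y$ is the sure outcome $y$. We put $\langle P,u\rangle:=\int u\,dP$.

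The positive constants $c,C$, and those implicit in $O,\Omega,\Theta$, depend only on $L$ and $d$. Throughout, $\varepsilon>0$ is sufficiently small in terms of $L$ and $d$.

### 2.2 Schemes, incentives and stakes

A *query* is a pair of lotteries $(W,Y)$, from which the DM chooses one. The standard gamble $(r,p)\in X\times[0,1]$ is the query
$$
W=(1-p)\delta_0+p\delta_1,\qquad Y=\delta_r .
$$

A *scheme with $m$ queries* asks at most $m$ queries, and then outputs an estimate $\hat u\in\mathcal U$ and a prize lottery. Each query, and the final output, is drawn from a distribution that depends measurably on the preceding queries and answers. Schemes with private random numbers take this form after conditioning on the history. A scheme is

- *deterministic* if the queries, the estimate and the prize lottery are functions of the preceding answers;
- *non-adaptive* if the queries do not depend on the answers;
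- *choice-paid* if the prize is always a mixture of $\delta_0$, $\delta_1$ and options that the DM chose, with weights that may depend on the answers.

**Assumption 1.** The DM has a utility function $u\in\mathcal U$ and knows the scheme. She may use any strategy based on the history and the current query, and she values a strategy by the expected utility of the prize.

The *sincere* strategy of $u$ chooses $Y$ exactly when $\langle Y,u\rangle\ge\langle W,u\rangle$. Let $V(u)$ be the largest expected utility that any strategy gives to $u$. The *loss* of a strategy is its shortfall from $V(u)$.

**Definition 1.** A scheme is *incentive compatible* (IC) if the sincere strategy has zero loss for every $u\in\mathcal U$. An IC scheme is *$\varepsilon$-reliable* if, for every $u$, every strategy with zero loss gives $\|\hat u-u\|\le\varepsilon$ almost surely. An IC scheme has *stake $\tau>0$ at accuracy $\varepsilon$* if, for every $u$ and every strategy,
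$$
\text{loss}\ \ge\ \tau\cdot\mathbb P(\|\hat u-u\|>\varepsilon).
$$

Incentive compatibility justifies reading the answers as constraints on $u$. Reliability excludes empty solutions such as a constant prize. A positive stake implies reliability.

Let $P(u)$ be the distribution of the paid outcome under the sincere strategy of $u$. Since $u$ can imitate $v$, an IC scheme satisfies
$$
V(u)=\langle P(u),u\rangle\ge\langle P(v),u\rangle\qquad\text{for } u,v\in\mathcal U. \tag{1}
$$
Hence $V$ is convex and $|V(u)-V(v)|\le\|u-v\|$. Suppose that the scheme has stake $\tau$ at accuracy $\varepsilon$ and that $\|u-v\|>2\varepsilon$. Then each of $u,v$ loses at least $\tau$ by imitating the other. Adding the two losses gives
$$
\langle P(u)-P(v),u-v\rangle\ge2\tau. \tag{2}
$$

**Example 1.** Take the test case of [6], with $L=10$ and $u(y)=(1-e^{-6y})/(1-e^{-6})$. Run two rounds of MUS and pay each chosen option with probability $1/2$. The first query is $(0.1,0.55)$. The second is $(2/11,13/22)$ after the answer $W$, and $(0.1,0.775)$ after the answer $Y$.

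We have $u(0.1)\approx0.4523$ and $u(2/11)\approx0.6657$. The sincere answers $W,Y$ are worth about $(0.55+0.6657)/2\approx0.608$. The answers $Y,W$ are worth about $(0.4523+0.775)/2\approx0.614$. So the DM gains by lying in the first round, and her utility function is then excluded from the ambiguity set.

### 2.3 Main results for one attribute

**Theorem 1 (Arbitrary comparisons).** *Let $d=1$.*

*(i) Every $\varepsilon$-reliable scheme needs at least $c\varepsilon^{-1/2}$ queries. No scheme has stake larger than $C\varepsilon^2$ at accuracy $\varepsilon$.*

*(ii) There is a deterministic, choice-paid IC scheme with stake $\varepsilon^2/(512L)$ at accuracy $\varepsilon$. It asks at most $C_0\sqrt{L/\varepsilon}$ queries, where $C_0$ is absolute, and each lottery in a query has at most three outcomes.*

**Theorem 2 (Standard gambles).** *Let $d=1$, and consider schemes that ask only standard gambles.*

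*(i) No such scheme has stake larger than $C\varepsilon^3$ at accuracy $\varepsilon$, whatever its number of queries. A randomized scheme with $O(\varepsilon^{-1/2})$ queries has stake $c\varepsilon^3$.*

*(ii) The least number of queries in a deterministic $\varepsilon$-reliable scheme is $\Theta(\varepsilon^{-2/3})$.*

*(iii) The number in (ii) becomes $\Theta(\varepsilon^{-1})$ for choice-paid schemes and $\Theta(\varepsilon^{-2})$ for non-adaptive schemes.*

*The orders in (ii) and (iii) are attained by schemes with stake $c\varepsilon^3$.*

In particular, no deterministic assignment of estimates and prize lotteries makes $m$ rounds of MUS reliable at an accuracy better than $cm^{-3/2}$.

Each of our constructions consists of, or begins with, a deterministic interview, for which we use the following convention. If the answers cease to be the sincere answers of any member of $\mathcal U$, the scheme stops with prize $\delta_0$ and an arbitrary estimate. Otherwise $\hat u$ is a fixed member of $\mathcal U$ that gives those answers. All our schemes have $V\ge1/4$, so the first case costs the DM more than any stake we claim. We omit that case from the proofs.

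A deterministic interview has *resolution $\eta$* if any two members of $\mathcal U$ with the same sincere answers are within distance $\eta$.

## 3 Upper bounds on the stake

In this section $d$ is arbitrary. The bounds rest on the fact that a prize has only one unit of probability to distribute. For arbitrary queries, this unit must serve about $\varepsilon^{-d/2}$ places where a smooth utility function can be perturbed independently. For standard gambles, we show that it must serve about $\varepsilon^{-d-1}$ possible positions and heights of a kink.

### 3.1 Test functions

Put $\ell(y):=(y_1+\dots+y_d)/d$ and $Q:=[0.4,0.6]^d$. Call a concave function $\omega$ on $X$ *admissible* if $\omega(0),\omega(1)\ge0$ and $\omega$ is $(1/d)$-Lipschitz in each coordinate. For such $\omega$,
$$
T[\omega]:=\min\{2\ell,\ 1,\ \ell+\omega\}\in\mathcal U .
$$
Moreover $T[\omega]=\ell+\omega$ at every point of $Q$ where $\omega\le0.4$.

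For $\rho>0$, let $H_\rho(t):=t^2/(2\rho)+\rho/2$ for $0\le t\le\rho$, and $H_\rho(t):=t$ for $t\ge\rho$. Choose disjoint balls in $Q$ of radius $2\rho$, with centres $x_1,\dots,x_N$. For small $\rho$ we can take $N\ge c\rho^{-d}$. Define
$$
g_i(y):=\frac2\rho\big(H_{2\rho}-H_\rho\big)(|y-x_i|). \tag{3}
$$
These functions have disjoint supports and Lipschitz gradients. They satisfy $0\le g_i\le g_i(x_i)=1$ and $|\nabla g_i|\le1/\rho$, and $\nabla^2g_i\preceq\rho^{-2}I$ almost everywhere.

Finally, let $\bar u:=T[\bar\omega]$, where $\bar\omega(y):=0.38-\sum_j(y_j-\frac12)^2/(2d)$. We have $\nabla^2\bar\omega=-I/d$, and $\bar\omega\ge0.375$ on $Q$. For small $\rho$ it follows that
$$
\bar u+t\sum_{i\in A}g_i\in\mathcal U\qquad\text{for all }A\subseteq\{1,\dots,N\},\quad 0\le t\le\rho^2/d. \tag{4}
$$

### 3.2 Arbitrary queries

**Proposition 1.** *Every $\varepsilon$-reliable scheme needs at least $c\varepsilon^{-d/2}$ queries. Every stake at accuracy $\varepsilon$ satisfies $\tau\le C\min\{\varepsilon^2,\varepsilon^{1+d/2}\}$.*

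*Proof.* Take $\rho=\sqrt{3d\varepsilon}$ and $u_A:=\bar u+3\varepsilon\sum_{i\in A}g_i$. By (4), these $2^N$ functions lie in $\mathcal U$, and their mutual distances are $3\varepsilon$. Fix all random draws so that each of their sincere interviews ends with error at most $\varepsilon$. They then give different answer sequences, so $m\ge N\ge c\varepsilon^{-d/2}$. This is the classical packing argument [4].

Next let $A$ be uniformly random. Put $\xi_i=1$ for $i\in A$ and $\xi_i=-1$ otherwise. Apply (2) to $u_A$ and $u_{A\triangle\{i\}}$ and take expectations, which gives $\tau\le3\varepsilon\,\mathbb E\langle P(u_A),\xi_ig_i\rangle$. Since $\|\sum_i\xi_ig_i\|=1$, summing over $i$ gives $N\tau\le3\varepsilon$.

Finally, let $f:=\min\{\ell,1-\ell\}$ and $u_k:=\ell+6\varepsilon kf\in\mathcal U$ for $0\le k\le M:=\lfloor1/(6\varepsilon)\rfloor$. Consecutive functions are $3\varepsilon$ apart. Summing (2) over them gives
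$$
2M\tau\le6\varepsilon\langle P(u_M)-P(u_0),f\rangle\le3\varepsilon. \qquad\square
$$

This proves Theorem 1(i).

### 3.3 A four-point inequality

For a random price list, $V(u)$ is an average of terms $\max\{u(r),p\}$. Each such term satisfies inequality (5) below. The next theorem shows that adaptivity and a free choice of prizes do not remove this restriction.

**Theorem 3.** *Consider an IC scheme that asks only standard gambles. Suppose that $u,\ u+f,\ u+g,\ u+f+g\in\mathcal U$ and that $f(r)g(r)\ge0$ for all $r\in X$. Then*
$$
V(u+f+g)+V(u)\ \ge\ V(u+f)+V(u+g). \tag{5}
$$

*Proof.* By adding irrelevant queries, we may assume that exactly $m$ are asked. For $x\in[0,1]^2$ put $u_x:=u+x_1f+x_2g\in\mathcal U$.

**Step 1. Continuation values.** Let $V_h(x)$ be the optimal value for $u_x$ after a history $h$. Let $V_{hq}(x)$ be the value once the next query $q$ has been shown. Terminal values are affine in $x$, and
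$$
V_{hq}=\max\{V_{hqW},V_{hqY}\},\qquad V_h=\mathbb E_qV_{hq}.
$$
All these functions are convex and $2$-Lipschitz. Let $C_h$ be the convex set of those $x$ for which the answers in $h$ are sincere.

Draw the queries for all possible answer sequences in advance. This gives a random finite binary tree. For fixed $x$, the loss of the sincere strategy is the expected sum of the nonnegative terms $V_{hq}(x)-V_{hqa}(x)$ along its path, where $a$ is the sincere answer. By incentive compatibility these terms vanish almost surely. Apply this to all rational $x$ and use continuity. Almost surely, at every node of the tree,
$$
V_{hq}=V_{hqa}\quad\text{on the interior of }C_{hqa},\qquad a\in\{W,Y\}. \tag{6}
$$

For a rectangle $R=[s,s']\times[t,t']$ with nonempty interior, write
$$
\square_RF:=F(s',t')+F(s,t)-F(s,t')-F(s',t).
$$
This quantity is additive under subdivision by horizontal and vertical lines. Call $F$ *supermodular on* a set if $\square_RF\ge0$ whenever the interior of $R$ lies in that set.

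**Step 2. Joining the two answers.** Suppose that (6) holds and that $V_{hqa}$ is supermodular on $C_{hqa}$ for both answers. We claim that $F:=V_{hq}$ is supermodular on $C_h$.

Let $q=(r,p)$, and let $R$ have its interior in $C_h$. If the sincere answer is constant on that interior, then $\square_RF\ge0$ by (6) and continuity. Otherwise $R$ is cut by the line
$$
x_1f(r)+x_2g(r)=p-u(r).
$$
If the line is horizontal or vertical, subdivide $R$ along it and use the previous case. In the remaining case it has negative slope, because $f(r)g(r)>0$.

Divide the chord that the line cuts from $R$ into $n$ equal segments. Subdivide $R$ by the horizontal and vertical lines through their endpoints. A subrectangle on one side of the line contributes a nonnegative amount. Every other subrectangle has one of the $n$ segments as its descending diagonal. By convexity, the values of $F$ at the ends of its ascending diagonal add up to at least twice the value at its centre.

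Let $\varphi:[0,1]\to\mathbb R$ be $F$ along the chord. Since $\varphi$ is convex and Lipschitz,
$$
\square_RF\ \ge\ -\sum_{i=1}^n\Big[\varphi\big(\tfrac in\big)+\varphi\big(\tfrac{i-1}n\big)-2\varphi\big(\tfrac{2i-1}{2n}\big)\Big]\ \ge\ -\frac{\varphi'_-(1)-\varphi'_+(0)}{2n}.
$$
Letting $n\to\infty$ proves the claim.

**Step 3. Backward induction.** We show that, at each position in the tree, $V_h$ is almost surely supermodular on $C_h$. At a leaf, $V_h$ is affine. Suppose the assertion holds at both children of a position. By Step 2 and Fubini's theorem, for almost every $h$ at that position, $V_{hq}$ is supermodular on $C_h$ for almost every $q$. The set $C_h$ does not depend on $q$, so averaging over $q$ gives the assertion for $V_h$. At the root, the choice $R=[0,1]^2$ gives (5). $\square$

### 3.4 Standard gambles

**Proposition 2.** *Every stake at accuracy $\varepsilon$ of a standard-gamble scheme satisfies $\tau\le C\varepsilon^{d+2}$.*

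*Proof.* Let $g\ge0$, and suppose that $w+tg\in\mathcal U$ for all small $t\ge0$. Write $V'(w;g)$ for the right derivative of $t\mapsto V(w+tg)$ at $0$. If $\tilde w$ has the same property, then Theorem 3, with increments $\tilde w-w$ and $tg$, gives
$$
\tilde w\ge w\text{ on }\{g>0\}\quad\Longrightarrow\quad V'(\tilde w;g)\ge V'(w;g). \tag{7}
$$

Take $\rho=40d\varepsilon$ in (3), so that $N\ge c\varepsilon^{-d}$. For $1\le j\le M:=\lfloor0.025/\varepsilon\rfloor$, define
$$
w_{ij}:=T\Big[\,0.2+4\varepsilon j-\tfrac1{4d}H_{2\rho}(|\cdot-x_i|)\Big],\qquad w_{i,M+1}:=\bar u .
$$
The function in brackets is admissible. Replacing $H_{2\rho}$ by $H_\rho$ keeps it admissible and turns $w_{ij}$ into $w_{ij}+5\varepsilon g_i$. Hence $w_{ij}+tg_i\in\mathcal U$ for $0\le t\le5\varepsilon$. We also have $w_{ij}+4\varepsilon g_i\le w_{i,j+1}$ on $Q$.

By (1) and convexity,
$$
\langle P(w_{ij}+\varepsilon g_i),g_i\rangle\ge V'(w_{ij};g_i),\qquad
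\langle P(w_{ij}+4\varepsilon g_i),g_i\rangle\le V'(w_{ij}+4\varepsilon g_i;g_i).
$$
Apply (2) to $w_{ij}+\varepsilon g_i$ and $w_{ij}+4\varepsilon g_i$, and then use (7):
$$
2\tau\le3\varepsilon\,\big[V'(w_{i,j+1};g_i)-V'(w_{ij};g_i)\big].
$$
Since $V'(w_{i1};g_i)\ge\langle P(w_{i1}),g_i\rangle\ge0$, summing over $i$ and $j$ gives
$$
2NM\tau\le3\varepsilon\sum_iV'(\bar u;g_i).
$$
For small $t$, (4) and repeated use of Theorem 3 give
$$
\sum_i\big[V(\bar u+tg_i)-V(\bar u)\big]\le V\Big(\bar u+t\sum_ig_i\Big)-V(\bar u)\le t .
$$
Therefore $2NM\tau\le3\varepsilon$. $\square$

## 4 Dyadic utility split

Let $d=1$. DUS asks about local risk aversion, and its prize moves probability towards the places where the DM reports curvature. Concavity bounds the total curvature, so one unit of probability is enough.

The recursion is of the kind used in secant approximation of convex functions [20, 21] and in tree coding [7]. The payment is a discrete quadratic scoring rule for the Faber–Schauder coefficients. What must be proved is that stopping the recursion preserves exact incentives, and that the score can be paid as a lottery.

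### 4.1 Midpoint gaps

A dyadic interval $I=[a,b]\subseteq[0,1]$ of length $2^{-j}$ has *level* $j(I)=j$ and midpoint $x_I$. Put
$$
\Delta_I(u):=u(x_I)-\tfrac12\big(u(a)+u(b)\big).
$$

**Lemma 1.** *Let $u\in\mathcal U$, $0<\eta\le1$ and $j_0:=\lceil\frac12\log_2(L/\eta)\rceil$.*

*(i) On $I$, the function $u$ exceeds its chord by an amount in $[0,2\Delta_I]$. If $J\subseteq I$, then $\Delta_J\le\Delta_I$.*

*(ii) For each level $j$, we have $\sum_{j(I)=j}\Delta_I\le L2^{-j}/4$.*

*(iii) We have $\sum_J2^{j(J)-j(I)}\Delta_J\le2\Delta_I$, where $J$ runs over the dyadic intervals with endpoint $x_I$.*

*(iv) With an absolute constant $C_1$,*
$$
\sum_{I:\,\Delta_I\ge\eta}\big(1+|j(I)-j_0|+\log_2(\Delta_I/\eta)\big)\le C_1\sqrt{L/\eta}.
$$

*Proof.* A concave function that vanishes at both endpoints is at least half its maximum at the midpoint. Also $\Delta_I=\frac12\int_I\operatorname{dist}(y,\partial I)\,d\nu(y)$, where $\nu=-u''$ is a nonnegative measure on $(0,1)$ of mass at most $L$. These facts give (i) and (ii).

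For (iii), the chord slopes on the two halves of $I$ differ by $4\Delta_I/|I|$. Replacing an interval $J$ adjacent to $x_I$ by its half adjacent to $x_I$ reduces this difference by $2\Delta_J/|J|$. By concavity the difference remains nonnegative, which gives (iii).

For (iv), part (ii) gives $\sum_{j(I)=j}\Delta_I/\eta\le2^{2j_0-j}$. If $j\le j_0$, Jensen's inequality gives
$$
\sum_{j(I)=j}\log_2(1+\Delta_I/\eta)\le2^j\log_2(1+4^{j_0-j}),
$$
so level $j$ contributes at most $2^j(2+3(j_0-j))$. If $j>j_0$, each summand in (iv) is at most $(2+j-j_0)\Delta_I/\eta$, so level $j$ contributes at most $(2+j-j_0)2^{2j_0-j}$. The total is at most an absolute multiple of $2^{j_0}\le2\sqrt{L/\eta}$. $\square$

### 4.2 The scheme

For $s>0$, the query $(I,s)$ is
$$
W=\frac{\frac12\delta_a+\frac12\delta_b+s\delta_1}{1+s},\qquad Y=\frac{\delta_{x_I}+s\delta_0}{1+s}.
$$
A sincere DM chooses $Y$ exactly when $\Delta_I(u)\ge s$. Set $\eta:=\varepsilon/10$ and take $j_0$ from Lemma 1. Define step sizes and thresholds by
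$$
\theta_j:=\tfrac14\eta\,2^{-|j-j_0|},\qquad s_{j,0}:=0,\qquad s_{j,k}:=\eta+(k-1)\theta_j\quad(k\ge1).
$$

**Algorithm 1 (DUS).** Begin by visiting $[0,1]$. At a visited interval $I$ of level $j$, proceed as follows.

1. Ask $(I,\eta)$. If $W$ is chosen, set $k_I:=0$ and end this branch.
2. Otherwise use the queries $(I,s_{j,k})$, with doubling and then bisection on $k$, to find the largest $k$ for which $\Delta_I\ge s_{j,k}$. Call it $k_I$, and visit both halves of $I$.

Set $k_I:=0$ for unvisited intervals. With $j=j(I)$, put
$$
q_I:=s_{j,k_I},\qquad e_I:=\sum_{k=1}^{k_I}(s_{j,k}-s_{j,k-1})s_{j,k}.
$$
The prize is
$$
P=\frac{\delta_0+\delta_1}2+\frac1{4L}\sum_{I=[a,b]}2^{j(I)/2}\Big[q_I\Big(\delta_{x_I}-\frac{\delta_a+\delta_b}2\Big)-e_I(\delta_1-\delta_0)\Big]. \tag{8}
$$

### 4.3 Proof of Theorem 1(ii)

By our convention, the answers are the sincere answers of $v:=\hat u\in\mathcal U$. Lemma 1(i) shows that for *every* dyadic interval, visited or not, $k_I$ equals
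$$
k_I(v):=\max\{k\ge0: s_{j(I),k}\le\Delta_I(v)\}.
$$

**Step 1. Number of queries.** An interval with $\Delta_I(v)\ge\eta$ takes at most an absolute multiple of $1+|j(I)-j_0|+\log_2(\Delta_I(v)/\eta)$ queries. Any other visited interval takes one query, and is the root or a child of such an interval. Lemma 1(iv) gives the stated bound.

**Step 2. The prize is a lottery.** The measure (8) has finite support and total mass one. By Lemma 1(ii), $\sum_I2^{j(I)/2}q_I\le L$. Also $e_I\le q_I^2\le q_I$. Hence the mass at $1$ is at least $1/8$, and the mass at $0$ is at least $3/8$.

The mass at $x_I$ is
$$
\pi_I=\frac{2^{j(I)/2}}{4L}\Big(q_I-\frac12\sum_J2^{(j(J)-j(I))/2}q_J\Big),
$$
where $J$ runs over the dyadic intervals with endpoint $x_I$. These are proper subintervals of $I$. If $q_I=0$, then every $q_J$ is zero. Otherwise $\Delta_I(v)\le q_I+\eta/4\le\frac54q_I$, and Lemma 1(iii) gives
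$$
\frac12\sum_J2^{(j(J)-j(I))/2}q_J\le\frac1{2\sqrt2}\sum_J2^{j(J)-j(I)}\Delta_J(v)\le\frac{\Delta_I(v)}{\sqrt2}\le q_I .
$$
Thus $\pi_I\ge0$. We also have $\sum_I\pi_I\le1/4$.

If $\pi_I>0$, the DM chose $Y$ in the query $(I,\eta)$. Giving that option weight $(1+\eta)\pi_I$ supplies the mass at $x_I$. Together these options put mass at most $\eta/4<3/8$ on $0$. What remains of (8) is a nonnegative combination of $\delta_0$ and $\delta_1$, so the scheme is choice-paid.

**Step 3. Incentive compatibility.** For the true utility function $u$,
$$
\langle P,u\rangle=\frac12+\frac1{4L}\sum_I2^{j(I)/2}\sum_{k=1}^{k_I(v)}\big(s_{j(I),k}-s_{j(I),k-1}\big)\big(\Delta_I(u)-s_{j(I),k}\big).
$$
Sincere answers include exactly the nonnegative terms, so they are optimal.

**Step 4. The stake.** Define
$$
D_I:=\big|\max\{\Delta_I(u),\eta\}-\max\{\Delta_I(v),\eta\}\big|,\qquad b_I:=(D_I-2\theta_{j(I)})_+ .
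$$
Fix $I$ of level $j$ and put $n:=|k_I(u)-k_I(v)|$. Then $D_I\le(n+1)\theta_j$. Compared with sincere answers, the inner sum in Step 3 wrongly includes or omits $n$ terms. Their weights are at least $\theta_j$, and their thresholds lie at distances at least $0,\theta_j,\dots,(n-1)\theta_j$ from $\Delta_I(u)$. That sum therefore falls by at least $\theta_j^2n(n-1)/2\ge b_I^2/2$. Hence
$$
\text{loss}\ \ge\ \frac1{8L}\sum_I2^{j(I)/2}b_I^2. \tag{9}
$$

Fix $y$ and nested dyadic intervals $I_0\supset I_1\supset\cdots$ containing $y$, with $I_j$ of level $j$. Let $j_1$ be the first level at which $\min\{\Delta_{I_j}(u),\Delta_{I_j}(v)\}<\eta$.

The chords of $u$ and $v$ on $I_0$ coincide. For $j<j_1$, passing from $I_j$ to $I_{j+1}$ changes their difference at $y$ by at most $|\Delta_{I_j}(u)-\Delta_{I_j}(v)|=D_{I_j}$. On $I_{j_1}$, each function exceeds its chord by an amount in $[0,2(\eta+D_{I_{j_1}})]$. Since $\sum_j\theta_j\le3\eta/4$,
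$$
|u(y)-v(y)|\le2\eta+2\sum_{j\le j_1}D_{I_j}\le\frac\varepsilon2+2\sum_{j\le j_1}b_{I_j}.
$$
By the Cauchy–Schwarz inequality, (9) and $\sum_j2^{-j/2}<4$, the last sum is at most $(32L\cdot\text{loss})^{1/2}$. Whenever $\|u-v\|>\varepsilon$, it follows that
$$
\text{loss}\ \ge\ \frac{\|u-v\|^2}{512L}. \qquad\square
$$

## 5 Proof of Theorem 2

Let $d=1$. We give the constructions first. We then show that the value of a deterministic IC standard-gamble scheme has the form of a price list, and that reliability forces this list to be dense.

### 5.1 Constructions

**Lemma 2.** *For $0<\eta\le1$, there is a deterministic interview with resolution $\eta$ that asks $O(\eta^{-1/2})$ standard gambles.*

*Proof.* It suffices to obtain resolution $7\eta$. Put $\tilde u:=\eta\lfloor u/\eta\rfloor$, and visit dyadic intervals starting from $[0,1]$.

At a visited interval $I=[a,b]$, the values $\tilde u(a)$ and $\tilde u(b)$ are known, and $u(x_I)$ exceeds their average by an amount in $[0,\Delta_I(u)+\eta]$. Doubling and bisection therefore find $\tilde u(x_I)$ with $O(\log(2+\Delta_I(u)/\eta))$ standard gambles. Thresholds above $1$ need not be asked. Visit the halves of $I$ exactly when $\Delta_I(\tilde u)\ge2\eta$.

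We have $|\Delta_I(\tilde u)-\Delta_I(u)|<\eta$. So subdivided intervals satisfy $\Delta_I(u)\ge\eta$, and Lemma 1(iv) bounds the number of queries. Terminal intervals satisfy $\Delta_I(u)<3\eta$, so Lemma 1(i) gives resolution $\eta+6\eta$. $\square$

**The randomized scheme.** This scheme uses the device of paying one query drawn from all potential queries, as in [16]. Run an interview with resolution $\varepsilon/4$ and fix $\hat u$. Then draw $(r,p)$ uniformly from $X\times[0,1]$. If $|p-\hat u(r)|\le\varepsilon/4$, ask this query and pay the chosen option. Otherwise pay the option that $\hat u$ prefers.

A sincere DM receives her preferred option for every $(r,p)$, so the scheme is IC. If $\|\hat u-u\|>\varepsilon$, Lipschitz continuity gives $|\hat u(r)-u(r)|\ge3\varepsilon/4$ on a set of measure at least $c\varepsilon$. For each such $r$, consider the values $p$ between $\hat u(r)$ and $u(r)$ that are more than $\varepsilon/4$ from both. They form an interval of length at least $\varepsilon/4$, and each costs the DM at least $\varepsilon/4$. The stake is thus $c\varepsilon^3$. Together with Lemma 2 and Proposition 2, this proves part (i).

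**The deterministic schemes.** Divide $[0,1]^2$ into closed squares of side $\sigma:=1/\lceil8L/\varepsilon\rceil$. Let the list $S_0$ consist of one point $(r,p)$ from each square. Suppose that an interview determines the sincere answers to all queries in $S_0$. Pay the average, over $S_0$, of the options that $\hat u$ sincerely chooses. This is IC, because a sincere DM receives her preferred option in every item.

Suppose $|u(y)-\hat u(y)|>\varepsilon$. In the column containing $y$, both functions vary by at most $\varepsilon/8$. That column contains a square whose heights lie between $u(y)$ and $\hat u(y)$, at distance at least $\varepsilon/4$ from both. On its item the DM loses at least $\varepsilon/8$. Hence the stake is at least $\sigma^2\varepsilon/8$. It remains to give the three interviews.

*Non-adaptive.* Ask all $\sigma^{-2}$ items.

*Choice-paid.* Take $S_0=\{(i\sigma,j\sigma):1\le i,j\le1/\sigma\}$. The numbers $k_i:=\lfloor u(i\sigma)/\sigma\rfloor$ are nondecreasing, with $k_0=0$. In column $i$, start at $j=\max\{k_{i-1},1\}$ and increase $j$ until $W$ is chosen or the column ends. This takes at most $3/\sigma$ queries in total. The prize uses $\delta_{i\sigma}$ only if $k_i\ge1$, and in that case the DM has chosen it.

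*Unrestricted prize.* Choose the points of $S_0$ independently and uniformly in their squares. Lemma 2, with $\eta=\sigma^{4/3}$, gives an interview with $m_1=O(\sigma^{-2/3})$ queries. For each of its at most $2^{m_1}$ sincere answer sequences, fix a function $v\in\mathcal U$ that gives it. Let $N_v$ be the number of list points with $|p-v(r)|\le\eta$.

The variable $N_v$ is a sum of independent indicators, and $\mathbb EN_v\le2\eta/\sigma^2=2\sigma^{-2/3}$. Hence $\mathbb E2^{N_v}\le\exp(\mathbb EN_v)\le2^{3\sigma^{-2/3}}$. By Markov's inequality and a union bound, some list satisfies
$$
N_v\le m_1+1+3\sigma^{-2/3}\qquad\text{for all the chosen } v.
$$
Fix this list. Run the interview of Lemma 2, and then ask the $N_v$ items close to the resulting $v$. On every other item, the sincere answer is that of $v$. The total is $O(\varepsilon^{-2/3})$ queries.

### 5.2 The underlying price list

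Finite truthful menus are known to correspond to power diagrams [11, 17]. For standard gambles the structure is more restrictive.

**Proposition 3.** *Consider a deterministic IC standard-gamble scheme. There are a subset $S$ of its possible queries, weights $\mu_{r,p}>0$ and an affine functional $\lambda$ such that*
$$
V(u)=\lambda(u)+\sum_{(r,p)\in S}\mu_{r,p}\,(u(r)-p)_+\qquad\text{for } u\in\mathcal U. \tag{10}
$$
*If the scheme is choice-paid and has $m$ queries, then for every $u\in\mathcal U$,*
$$
m\ge\#\{r:\ u(r)>p\text{ for some }(r,p)\in S\}. \tag{11}
$$

*Proof.* Let $R$ be the finite set of outcomes in $(0,1)$ that occur in queries or prizes. The vectors $z=(u(r))_{r\in R}$ form a convex set $K$, and $V$ is a function of $z$. The set $K$ has nonempty interior. Indeed, every vector close to the values of $y+y(1-y)/2$ interpolates linearly to a member of $\mathcal U$.

The hyperplanes $z_r=p$ of all possible queries divide the interior of $K$ into finitely many open cells. The sincere answers are constant on a cell. So $V$ is affine there, and $\partial V/\partial z_r$ is the probability that the sincere prize assigns to $r$.

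By continuity of $V$, crossing a facet in a hyperplane $z_r=p$ can change only $\partial V/\partial z_r$. Suppose that two cells are not separated by any hyperplane with index $r$. A generic segment joining them crosses only facets with other indices, so they have the same value of $\partial V/\partial z_r$. This derivative is therefore a step function of $z_r$ alone, and it is nondecreasing by convexity. Let $S$ record its jumps, for all $r$, and let $\mu_{r,p}$ be their sizes. This gives (10).

These derivatives are nonnegative. Hence $\partial V/\partial z_r>0$ on any cell where $z_r>p$ for some $(r,p)\in S$. The cells are dense in $K$, so one of them satisfies all the strict inequalities in (11). Its prize gives positive probability to every outcome counted in (11). In a choice-paid scheme, each of these outcomes must have appeared in a query of that interview. $\square$

Say that $(r,p)$ *separates* $u$ and $v$ if $p$ lies strictly between $u(r)$ and $v(r)$. Two utility functions share an optimal answer sequence exactly when $V$ is affine on the segment between them. For the "if" direction, take a sequence that is optimal at the midpoint. By (10),
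$$
u,v\text{ share an optimal answer sequence}\iff\text{no point of }S\text{ separates them}. \tag{12}
$$

**Lemma 3.** *Suppose that the scheme in Proposition 3 is $\varepsilon$-reliable, and put $S':=\{(r,p-r):(r,p)\in S\}$. Every axis-parallel square of side $24\varepsilon$ in $[0.4,0.6]\times[0.2,0.4]$ has a point of $S'$ in its interior.*

*Proof.* Let $(x,z)$ be the midpoint of the top side, and put $\omega(y):=z-|y-x|/4$. The functions $T[\omega]$ and $T[\min\{\omega,z-3\varepsilon\}]$ differ by $3\varepsilon$ at $x$. By reliability, they share no optimal answer sequence. By (12), some $(r,p)\in S$ separates them. Such a point satisfies $|r-x|<12\varepsilon$ and $z-3\varepsilon<p-r<z$. $\square$

Lemma 3 gives $|S|\ge c\varepsilon^{-2}$, which is the lower bound for non-adaptive schemes. The bottom row of squares gives $c\varepsilon^{-1}$ points of $S$ with distinct $r\in[0.4,0.6]$ and $p<r+0.3$. Applying (11) to $u=T[0.3]$ gives the lower bound for choice-paid schemes. This completes part (iii).

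### 5.3 The lower bound $\varepsilon^{-2/3}$

Valtr [22] proved that a dense set of $n$ points in the plane contains $\Omega(n^{1/3})$ points in convex position. With $n\approx\varepsilon^{-2}$, this is the source of our exponent. We need a version in which the points can be placed above or below a utility function independently. We prove it by a random-curve argument in the same spirit.

**Step 1. A random parabola.** In this subsection put
$$
\sigma:=24\varepsilon,\qquad k:=\lceil\sigma^{-1/3}\rceil,\qquad\eta:=\sigma/(4k).
$$
In $[0.4,0.6]\times[0.28,0.32]$, place an array of squares of side $\sigma$ separated by gaps of width $\sigma$. It has $\lfloor0.1/\sigma\rfloor$ columns and $B:=\lfloor0.02/\sigma\rfloor$ rows. By Lemma 3, we can select one point of $S'$ in each square. Group the columns into blocks of $k$ consecutive columns and keep every second complete block. At least $c\varepsilon^{-2/3}$ blocks are kept.

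Draw $(\alpha,\beta)$ uniformly from $[0.25,0.35]\times[-0.2,0.2]$, and let
$$
\omega(y):=\alpha+\beta(y-\tfrac12)-\tfrac14(y-\tfrac12)^2 .
$$
A selected point $(r,z)$ is *hit* if $|z-\omega(r)|\le\eta$. Conditioning on $\beta$ shows that this has probability $20\eta$. So the number $Z$ of hits in a given block has mean $20kB\eta=5B\sigma$.

**Step 2. The second moment.** On $[0.4,0.6]$ we have $|\omega'|\le1/4$. Two points $(r,z)$ and $(r',z')$ can thus both be hit only if
$$
|z-z'|\le|r-r'|/4+\sigma/2 .
$$
This is impossible within one column. For columns $n\ge1$ apart, we have $n\sigma\le|r-r'|\le3n\sigma$, so a point has at most $4n$ possible partners in the other column.

The map $(\alpha,\beta)\mapsto(\omega(r),\omega(r'))$ has Jacobian of absolute value $|r-r'|$, and $(\alpha,\beta)$ has density $25$. Such a pair is therefore hit with probability at most $100\eta^2/(n\sigma)$. It follows that
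$$
\mathbb EZ(Z-1)\le kB\cdot2\sum_{n=1}^{k}4n\cdot\frac{100\eta^2}{n\sigma}=50B\sigma .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{B\sigma}3\ge\frac1{300}.
$$
Hence some $\omega$ hits points $(r_i,z_i)$, $1\le i\le N$, in distinct kept blocks, with $N\ge c\varepsilon^{-2/3}$.

**Step 3. Independent switching.** Let $t_i$ be the tangent to $\omega$ at $r_i$. For $i\ne j$ we have $|r_i-r_j|\ge2k\sigma$, so
$$
t_i(r_j)-\omega(r_j)=\tfrac14(r_i-r_j)^2\ge k^2\sigma^2\ge4\eta .
$$
For $A\subseteq\{1,\dots,N\}$, define
$$
\omega_A:=\min\Big\{\omega+2\eta,\ \min_{i\in A}(t_i-2\eta)\Big\}.
$$
This function is admissible and is at most $0.4$ on $[0.4,0.6]$. At $r_i$ it equals $\omega(r_i)-2\eta<z_i$ if $i\in A$, and $\omega(r_i)+2\eta>z_i$ otherwise.

Any two of the $2^N$ functions $T[\omega_A]$ are thus separated by a point of $S$. By (12), their sincere answer sequences are distinct. Hence $m\ge N\ge c\varepsilon^{-2/3}$. This completes part (ii) and the proof of Theorem 2. $\square$

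## 6 Extension to several attributes

With more attributes, the gap between standard gambles and general comparisons grows.

**Theorem 4.** *Fix $d\ge2$, and consider stakes at accuracy $\varepsilon$ over all schemes, including randomized ones.*

*(i) With standard gambles, the best stake is $\Theta(\varepsilon^{d+2})$.*

*(ii) With arbitrary comparisons, the best stake is $\Theta(\varepsilon^{(d+2)/2})$ for $d\ge3$. For $d=2$, it lies between $c\varepsilon^2/\log(1/\varepsilon)$ and $C\varepsilon^2$.*

*The lower bounds are attained with a number of queries polynomial in $1/\varepsilon$.*

*Proof.* The upper bounds are Propositions 1 and 2. For any $\eta$, bisection at the points of a fine grid gives a standard-gamble interview with resolution $\eta$ and length polynomial in $1/\eta$. The randomized scheme of Section 5.1 then proves (i), since the set of bad outcomes $r$ now has measure at least $c\varepsilon^d$.

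For (ii), put $\tau_2:=\varepsilon^2/\log(1/\varepsilon)$, and $\tau_d:=\varepsilon^{1+d/2}$ for $d\ge3$. We let the DM choose an outcome at a quadratic price with a random centre. Probing a convex body through nearest points goes back to Dudley [8].

**Step 1. Proximal points.** Let $\mathbb B$ be the ball of radius $R:=\sqrt d+L$ about the origin. For $s\in\mathbb B$, put
$$
F_u(y,s):=u(y)-\tfrac12|y-s|^2,\qquad M_u(s):=\max_{y\in X}F_u(y,s),
$$
and let $y_u(s)$ be the unique maximizer. By Moreau's theorem [19], $y_u$ is $1$-Lipschitz and $\nabla M_u(s)=y_u(s)-s$. Strong concavity gives
$$
M_u(s)-F_u(y,s)\ge\tfrac12|y-y_u(s)|^2. \tag{13}
$$
Every $y\in X$ equals $y_u(s)$ for some $s\in\mathbb B$: take $s=y-\xi$, where $\xi$ is a supergradient of $u$ at $y$ with $|\xi|\le L$.

**Step 2. An energy bound.** We claim that, for $u,v\in\mathcal U$,
$$
\|u-v\|>\varepsilon\quad\Longrightarrow\quad E:=\int_{\mathbb B}|y_u(s)-y_v(s)|^2ds\ge c\tau_d. \tag{14}
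$$
By symmetry, assume that $u(y_0)-v(y_0)>\varepsilon$. Put $\phi:=M_u-M_v$. Then $\phi(s)>\varepsilon$ when $y_v(s)=y_0$, and $\phi(s)\le0$ when $y_u(s)=0$. So at some $s_0\in\mathbb B$, the function $\phi$ differs from its mean $\bar\phi$ over $\mathbb B$ by at least $\varepsilon/2$.

The gradient $\nabla\phi=y_u-y_v$ is $2$-Lipschitz, and $G:=\max_{\mathbb B}|\nabla\phi|\le\sqrt d$. Hence $E\ge cG^{d+2}$. The potential estimate for $C^1$ functions on a ball [12, Lemma 7.16] states that
$$
|\phi(s_0)-\bar\phi|\le C\int_{\mathbb B}|\nabla\phi(s)|\,|s-s_0|^{1-d}ds .
$$
Split the integral at $|s-s_0|=\sqrt\varepsilon$, and apply the Cauchy–Schwarz inequality to the outer part:
$$
\varepsilon\le CG\sqrt\varepsilon+C\Big(E\int_{\sqrt\varepsilon}^{2R}t^{1-d}dt\Big)^{1/2}.
$$
If the first term is at least $\varepsilon/2$, then $E\ge c\varepsilon^{1+d/2}\ge c\tau_d$. Otherwise the second term is at least $\varepsilon/2$, and evaluating the integral again gives $E\ge c\tau_d$.

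**Step 3. The scheme.** With $\kappa:=1/(4R^2)$, define the lottery
$$
\Lambda(y,s):=\kappa\delta_y+\tfrac12\big(1-\kappa|y-s|^2\big)\delta_1+\tfrac12\big(1-2\kappa+\kappa|y-s|^2\big)\delta_0 .
$$
Its expected utility is $\frac12+\kappa F_u(y,s)$. Let $\Gamma\subset X$ be a grid that contains $0$ and comes within distance $\eta$ of every point of $X$.

Run an interview with resolution $\eta$, fix $\hat u$, and draw $s$ uniformly from $\mathbb B$. Shortlist the points $y\in\Gamma$ with
$$
F_{\hat u}(y,s)\ge\max_{y'\in\Gamma} F_{\hat u}(y',s)-2\eta .
$$
Present their lotteries $\Lambda(y,s)$ one at a time, each against the current winner, and pay the final winner.

For a sincere DM, the best point of the whole grid is shortlisted, and she obtains its value. So the scheme is IC.

Under any strategy, a shortlisted point satisfies $M_{\hat u}(s)-F_{\hat u}(y,s)\le C\eta$. By (13), $|y-y_{\hat u}(s)|^2\le C\eta$. Applying (13) to $u$, we find that the loss at $s$ is at least
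$$
\kappa\big(\tfrac12|y-y_u(s)|^2-C\eta\big)\ge\kappa\big(\tfrac14|y_{\hat u}(s)-y_u(s)|^2-C'\eta\big).
$$
Take $\eta$ to be a sufficiently small constant multiple of $\tau_d$. The estimate $\hat u$ is fixed before $s$ is drawn. Averaging over $s$ and using (14) therefore gives stake $c\tau_d$. $\square$

## 7 Concluding remarks

For a concave Lipschitz utility function of one attribute, exact incentive compatibility is consistent with the optimal error $m^{-2}$ and a quadratic stake. The format of the queries decides whether this can be achieved. Standard gambles lose a factor $\varepsilon$ in the stake, and deterministic standard-gamble schemes also lose in the convergence rate. Lotteries with three outcomes avoid both losses.

The results assume an expected utility maximizer and require sincerity to be exactly optimal. The impossibility results do not cover approximate incentive compatibility, and DUS as stated does not tolerate accidental response errors.

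Three questions remain open. The first is the logarithmic gap for two attributes. The second is whether the best stake for $d\ge2$ can be reached with $O(\varepsilon^{-d/2})$ queries. The third concerns S-shaped utility functions, for which the argument that (8) is a lottery fails on the convex part.
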